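# Minimax Limits of Information-Theoretic Causal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the $f$-divergence causal bounds of Jung and Kang (2026) can be tightened before debiasing stops working. These bounds depend on the unknown *ceiling* $M(x)$, the upper endpoint of the treated outcome given $X=x$. Suppose that $X$ is $d$-dimensional, that $M$ is $s$-Hölder, and that the outcome lies within $t$ of its ceiling with probability at least of order $t^\alpha$. The bound based on the power divergence of order $k$ tightens as $k$ grows, from Hellinger ($k=1/2$) through KL ($k=1$) and $\chi^2$ ($k=2$) to the sharp bound ($k=\infty$).

For the averages of these bounds over $X$ we prove a dichotomy. If $k\alpha\le1$, a nuisance error $\xi$ costs only $\xi^2$. If $k\alpha>1$, every estimator has worst-case error at least of order $\min\{\xi,(n\log n)^{-s/(\alpha s+d)}\}$, even with a known propensity score. Thus for $\alpha=1$ and $s<d$, KL is the tightest member of the family for which $n^{-1/4}$ nuisance rates guarantee $\sqrt n$-consistency.

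We also show that the minimax rate for the sharp bound is exactly $n^{-1/2}+(n\log n)^{-s/(\alpha s+d)}$, for all $s,\alpha,d$. It is attained by extrapolating random convex programs from $m$ observations to order $m\log m$.

## 1 Introduction

Partial identification replaces a causal quantity that the data do not determine by an interval that they do. Under unmeasured confounding, the classical interval requires a known outcome range (Manski, 1990). Jung and Kang (2026) propose to dispense with this input. They bound each $f$-divergence between the observational and interventional laws by a function of the propensity score, and optimize the causal mean over the resulting ball. They then estimate the optimum by a Neyman-orthogonal procedure, aiming at $\sqrt n$-consistency with slowly converging nuisances. Three gaps remain in our understanding of this program:

- **(Gap-1) Tightness:** How do the bounds from different divergences compare, and what takes the place of the known range?
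- **(Gap-2) Debiasing:** For which divergences can any estimator remove the first-order effect of nuisance error?
- **(Gap-3) Precision:** How close to the sharp bound can any valid method get with $n$ observations?

All three are governed by the ceiling of the outcome distribution. Our contributions are as follows.

(i) We put the bounds in closed form and identify a critical propensity score, below which a bound moves linearly with the ceiling (Prop. 1).

(ii) We prove a minimax lower bound for the sharp bound, the total variation (TV) bound, and every power bound with $k\alpha>1$ (Thm. 1). For $\alpha>1/2$ it also covers the minimum of the five bounds used by Jung and Kang.

(iii) We give matching estimators. They yield the exact minimax rate for the sharp bound (Thm. 3) and show that $k\alpha=1$ is the exact threshold for debiasing (Thm. 4).

### 1.1 Related Work

We group earlier work by the gap it bears on.

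**Closed forms for divergence balls (Gap-1).** Our sharp bound is Manski's (1990), with the conditional support as the range. The KL dual used below is known (Honda and Takemura, 2010). Duchi and Namkoong (2021) give power-divergence duals and order-dependent minimax rates for worst-case risks without covariates. That a worst-case law can put mass where the reference law has none is discussed by Bayraksan and Love (2015). Prop. 1 is an elementary adaptation of these ideas.

**Debiased estimation of bounds (Gap-2).** In sensitivity models, nuisance rates of $n^{-1/4}$ typically suffice for $\sqrt n$-consistency (Jin et al., 2022; Dorn et al., 2025), following Chernozhukov et al. (2018). The rate theorem of Jung and Kang assumes finite-dimensional dual functions and a smooth loss, and our results do not contradict it. We ask what holds for nonparametric dual functions. Our model of pilot accuracy follows Balakrishnan et al. (2023).

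**Functionals of a frontier (Gap-3).** The standard rate for estimating the ceiling itself is $n^{-s/(\alpha s+d)}$ (for $d=1$, see Härdle et al., 1995; Jirak et al., 2014). Its integral can be estimated polynomially faster when the density at the boundary is known or estimable (Korostelev and Tsybakov, 1993; Gayraud, 1997; Reiß and Selk, 2017). Arias-Castro et al. (2016, Remark 2) observe that their bias correction fails under non-uniform sampling. Kneip et al. (2015) use a jackknife to remove a leading bias term of known order. We assume no density and no bias expansion.

**Unseen species (Gap-3).** The effective sample size $n\log n$ comes from support-size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019), whose moment-matching method we use. Extrapolation in the sample size goes back to Good and Toulmin (1956); see also Orlitsky et al. (2016). We combine it with the counting argument for random convex programs of Clarkson and Shor (1989) and Campi and Garatti (2008).

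**Our novelty.** To our knowledge, neither the threshold $k\alpha=1$ nor the exact rate under a margin condition alone was known. The proofs also settle the classical problem of estimating $\int M$ under that condition. For $d=\alpha=1$ the comparison is:

| Method for $\int M$ | Boundary density | Error |
|---|---|---|
| Integrated envelope | Margin condition only | $n^{-s/(s+1)}$ |
| Bias-corrected envelope | Known or estimable | $n^{-(s+1/2)/(s+1)}$ |
| **This paper** | Margin condition only | $(n\log n)^{-s/(s+1)}$, optimal |

## 2 Problem Setup & Preliminaries

We observe i.i.d. copies of $V=(X,A,Y)$, with $X\in[0,1]^d$, $A\in\{0,1\}$ and $Y$ real. They come from a structural causal model (SCM) in which an unmeasured $U$ may affect all three variables. Let $e(x)=\Pr(A=1\mid X=x)$, and define:

- **Observational law:** $P_x=P(Y\mid A=1,X=x)$, with expectation $\mathbb E_x$ and finite mean.
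- **Interventional law:** $Q_x=P(Y\mid \mathrm{do}(A=1),X=x)$.
- **Ceiling and shortfall:** $M(x)=\operatorname{ess\,sup}_{P_x}Y$ and $Z=M(X)-Y$.

For $W\ge0$ write $\|W\|_a=(\mathbb E_xW^a)^{1/a}$. This means the geometric mean at $a=0$ and the essential infimum at $a=-\infty$. We treat upper bounds in the treated arm; the other cases are symmetric.

**Assumption 1 (Jung and Kang, 2026).** For some $c_0\in(0,1/2)$ and all $x$, we have $e(x)\in[c_0,1-c_0]$, and $P_x$ and $Q_x$ are mutually absolutely continuous.

**Definition 1 (Causal bounds).** For convex $f$ with $f(1)=0$ and $f(0)<\infty$, put $B_f(e)=ef(1/e)+(1-e)f(0)$. The bound of Jung and Kang (2026, Thm. 2) is
$$\theta_f(x)=\sup\big\{\mathbb E_x[wY]:\ w=w(Y)>0,\ \mathbb E_xw=1,\ \mathbb E_x[wf(1/w)]\le B_f(e(x))\big\}.$$
For $k\in[1/2,\infty)$, the *power bound* $\theta_k$ uses $f(t)=(t^k-t)/(k-1)$, read as $t\log t$ at $k=1$. Its divergence constraint is
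$$\|w\|_{1-k}\ge e(x).\tag{1}$$
We use (1) to define $\theta_\infty$ as well, and write $r=1-1/k$ throughout.

Rescaling $f$ or adding a multiple of $t-1$ does not change $\theta_f$. Hence $k=1/2,1,2$ give the Hellinger, KL and $\chi^2$ bounds. Jung and Kang also use TV and Jensen–Shannon (JS). We call the pointwise minimum of these five bounds the *ensemble* bound $\theta_{\rm ens}$.

**Problem statement.** We estimate the average $\Psi=\mathbb E[\theta(X)]$, with subscripts inherited from $\theta$. It is an upper bound on $\mathbb E[Y\mid\mathrm{do}(A=1)]$. Let $\mathcal P$ be the class of observed laws satisfying the positivity condition above and the following.

**Assumption 2 (Regularity).** For fixed $s,\alpha,H>0$:

1. **Design:** $X$ has a density with values in $[c_0,1/c_0]$, and $Y\in[0,1]$.
2. **Smooth ceiling:** For each $x$ there is a polynomial $T_x$ of degree less than $s$ with $|M(x')-T_x(x')|\le H\|x'-x\|_\infty^s$ for all $x'$.
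3. **Margin:** $P_x(Z\le t)\ge c_0t^\alpha$ for all $x$ and $t\in[0,1]$.

The case $\alpha=1$ covers outcome densities bounded below near the ceiling. We set
$$\epsilon_n=(n\log n)^{-s/(\alpha s+d)},\qquad h=1/\lceil(n\log n)^{1/(\alpha s+d)}\rceil,$$
so that $h^s\asymp\epsilon_n$, and partition $[0,1]^d$ into $h^{-d}$ cubes of side $h$. Constants $c,C$ depend only on the fixed parameters. All rate statements are for sufficiently large $n$.

## 3 Dependence of Divergence Bounds on the Outcome Ceiling

We first make the role of the ceiling explicit.

**Proposition 1 (Closed Forms and Critical Propensity).** Fix $x$ and suppress it from $e$, $M$ and $\theta$.

(a) The sharp bound under Assumption 1 is $\theta_\infty=e\,\mathbb E_xY+(1-e)M$, and $\theta_f\ge\theta_\infty$ for every $f$. The bound $\theta_k$ is nonincreasing in $k$, and $\theta_{\rm ens}=\min(\theta_2,\theta_{\rm TV})$.

(b) If $Y$ is bounded and $F_x^{-1}$ is its quantile function, then
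$$\theta_k=\inf_{u>M}\{u-e\|u-Y\|_r\},\qquad \theta_{\rm TV}=(1-e)M+\int_{1-e}^1F_x^{-1}(t)\,dt.$$

(c) Suppose also that $k<\infty$ and $\mathbb E_xZ^{-1/k}<\infty$. Define the *critical propensity*
$$e_k^*(x)=\big(\|Z\|_r^{1/k}\,\mathbb E_xZ^{-1/k}\big)^{-1}.$$
If $e\le e_k^*(x)$, then $\theta_k=M-e\|Z\|_r$.

By (a), every bound is $+\infty$ when the outcome is unbounded above. The informative case is therefore a ceiling that is finite but unknown.

Part (c) has a simple explanation. The worst-case likelihood ratio is proportional to $(u-Y)^{-1/k}$. Under a margin of exact order $t^\alpha$, it is integrable at $u=M$ precisely when $k\alpha>1$. It can then absorb only mass $e/e_k^*$, and the remaining mass moves to the ceiling.

For finite $k$, part (b) can be written as a risk minimization. Let $\phi(t)=(t^r-1)/r$, read as $\log t$ at $r=0$, so that $\phi'(t)=t^{-1/k}$. Define
$$\ell(V;u,\lambda)=u-A\lambda\Big\{1+\phi\Big(\frac{u-Y}{\lambda}\Big)\Big\},\qquad \mathcal R_x(u,\lambda)=\mathbb E[\ell(V;u,\lambda)\mid X=x],$$
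where $\ell=u$ if $A=0$. Then
$$\mathcal R_x(u,\lambda)=u-e\lambda\{1+\phi(\|u-Y\|_r/\lambda)\}\ \ge\ u-e\|u-Y\|_r,\tag{2}$$
because $\phi(t)\le t-1$. Equality holds at $\lambda=\|u-Y\|_r$. The loss does not involve the propensity score, so the only nuisances are the two dual functions.

**Definition 2 (Classes with Pilot Estimates).** Fix a finite $k$ and $\beta\in(0,\alpha)$, with $\beta>1/k$ if $k\alpha>1$. Consider laws in $\mathcal P$ that also satisfy
$$P_x(Z\le t)\le t^\beta/c_0\qquad\text{for all }x\text{ and }t\in[0,1].\tag{3}$$
Let $(u^*(x),\lambda^*(x))$ minimize $\mathcal R_x$ over $u\ge M(x)$ and $\lambda>0$. For given pilot functions $\hat u,\hat\lambda$:

- $\mathcal P_k(\xi)$ consists of such laws with $\sup_x|\hat u-u^*|\le\xi$ and $\sup_x|\hat\lambda-\lambda^*|\le\xi$.
- For $k\alpha>1$, the *subcritical* class $\mathcal P_k^-(\xi)$ further requires $e(x)\le e_k^*(x)$ for all $x$.

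The minimizer is unique, as the proof of Prop. 1 shows. The pilots stand for machine-learning fits on independent data. Throughout, $\xi_n$ is a known positive sequence tending to zero.

## 4 Minimax Lower Bounds for Causal Bounds

Our construction perturbs the outcome $Y=1/2-Z^0$, where $\Pr(Z^0\le t)=(2t)^\alpha$ on $[0,1/2]$. For $k\alpha>1$, its critical propensity is
$$\bar e_k=\Big(1-\frac1{k\alpha}\Big)\Big(1+\frac{k-1}{k\alpha}\Big)^{1/(k-1)},$$
with the limiting value at $k=1$. For example, $\bar e_2=1-1/(4\alpha^2)$.

**Theorem 1 (Lower Bound).** Fix $e_0\in(c_0,1-c_0)$. Let $\Psi$ be one of the following:

- $\Psi_\infty$ or $\Psi_{\rm TV}$;
- $\Psi_k$, where $k<\infty$, $k\alpha>1$ and $e_0<\bar e_k$;
- $\Psi_{\rm ens}$, where $\alpha>1/2$ and $e_0<\bar e_2$.

There are $c>0$ and finite sets $\mathcal H_n\subset\mathcal P$, on which $X$ is uniform and $e\equiv e_0$, such that
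$$\inf_{\hat\Psi}\max_{P\in\mathcal H_n}P\big(|\hat\Psi-\Psi|\ge c\min\{\xi_n,\epsilon_n\}\big)\ge\tfrac12-o(1).$$
In the second case, if $c_0\le2^{-\alpha-1}$, then $\mathcal H_n\subset\mathcal P_k^-(\xi_n)$ for the constant pilots $\hat u=1/2$ and $\hat\lambda=\|Z^0\|_r$.

When $\xi_n\le\epsilon_n$, nuisance error thus enters at first order for every estimator. Orthogonalizing against the propensity score cannot help, since that score is known. Because $X$ is uniform, the same lower bound applies to the $L^1$ error of any estimator of the conditional bound $x\mapsto\theta(x)$.

The polynomial exponent does not depend on spikes or gaps in the outcome density.

**Corollary T1.1 (Bounded Densities).** Let $\alpha=1$ and $\xi_n=n^{-a}$, with $a>s/(s+d)$. In Thm. 1 one can require every $P_x$ to have a density with values in $[1,2]$ on $[0,M(x)]$.

## 5 Rate-Optimal Estimation of Causal Bounds

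Matching Thm. 1 requires a ceiling estimate whose bias is smaller than the error of any pointwise estimator. We accept a large variance in exchange, because averaging over cubes removes it.

**Definition 3 (Extrapolated Envelope).** Let $\Pi$ be the space of polynomials of degree less than $s$, and let $D=\dim\Pi$. Fix an integer $K>2D+1/\alpha$ and $\eta\in(0,d/(2\alpha s+2d))$.

1. In each cube $B$, keep the first $m=\lfloor c_0^2nh^d/2\rfloor$ treated observations. Subtract independent $\mathrm{Unif}[0,h^s]$ noise from their outcomes to obtain $Y_i'$.
2. For $j\le m$, define the envelope
$$\pi_j=\arg\min\Big\{\int_B(1+\pi)^2:\ \pi\in\Pi,\ \pi(X_i)\ge Y_i'\text{ for }i\le j\Big\}.$$
3. Put $L=\lceil\eta\log n/(3K)\rceil$. Let $\Phi$ be the polynomial of degree $L-1$ given by
$$\Phi(\cos^2\vartheta)=\Big(\frac{\sin L\vartheta}{L\sin\vartheta}\Big)^2.$$
Write $t\,\Phi(t)^K=\sum_{l=1}^Ja_lt^l$, where $J=1+K(L-1)$.
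4. With $g=\lfloor m/J\rfloor$, return $\tilde M=\sum_{l=1}^Ja_l\pi_{lg}$ on $B$.

By a Chernoff bound, every cube has $m$ treated observations except with probability $O(n^{-2})$. On the exceptional event, our estimators of $\Psi$ return zero. The next theorem refers to a sample continued until every cube has $m$ treated observations.

**Theorem 2 (Extrapolation).** Uniformly over $\mathcal P$:

(a) For every $x$, we have $|\mathbb E\tilde M(x)-M(x)|\le C\epsilon_n$ and $\mathbb E(\tilde M(x)-M(x))^2\le Cn^{2\eta}\epsilon_n^2$.

(b) For every fixed function $\omega$ with $|\omega|\le1$,
$$\mathbb E\Big(\int\omega\,(\tilde M-M)\,dx\Big)^2\le C\epsilon_n^2.$$

(c) Let $\Delta=\epsilon_n(\log n)^{3/\alpha}$, and let $\bar M=\pi_m+2\Delta$ on each cube. With probability at least $1-n^{-2}$, we have $\Delta\le\bar M-M\le3\Delta$ everywhere.

**Definition 4 (Causal Bound Estimators).** Use three independent folds, each of size $n$; this convention affects only constants. Compute $\bar M$ on the first and $\tilde M$ on the second, and let $\mathbb P_n$ average over the third.

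- For $k=\infty$, return $\mathbb P_n[AY+(1-A)\tilde M(X)]$.
- For $k\alpha\le1$, return $\mathbb P_n\ell(V;\hat u,\hat\lambda)$.
- For finite $k$ with $k\alpha>1$, return $\mathbb P_n\ell(V;\hat u+\xi_n,\hat\lambda)$ if $\xi_n\le\epsilon_n$. Otherwise return
$$\mathbb P_n\big[\ell(V;\bar M,\hat\lambda)+\partial_u\ell(V;\bar M,\hat\lambda)\,(\tilde M-\bar M)\big].\tag{4}$$

Functions are evaluated at $X$. The result $\hat\Psi_k$ is clipped to $[0,1]$, and is set to zero if undefined.

### 5.1 The Exact Rate for the Sharp Bound

Fix $\tau\in(0,1)$. Call a statistic $\hat C$ *honest* if $\Pr(\hat C\ge\mathbb E[Y\mid\mathrm{do}(A=1)])\ge1-\tau$ in every SCM that satisfies Assumption 1 and has its observed law in $\mathcal P$.

**Theorem 3 (Minimax Rate).** For all $s,\alpha>0$ and $d\ge1$,
$$\inf_{\hat\Psi}\sup_{\mathcal P}\big(\mathbb E(\hat\Psi-\Psi_\infty)^2\big)^{1/2}\ \asymp\ \inf_{\hat C\ \rm honest}\sup_{\mathcal P}\mathbb E(\hat C-\Psi_\infty)_+\ \asymp\ n^{-1/2}+\epsilon_n.$$
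In particular, the parametric rate is attainable if and only if $s(2-\alpha)\ge d$.

The statement about $\hat C$ limits every valid method, whatever divergence or aggregation rule it uses.

### 5.2 The Threshold for Debiasing

**Theorem 4 (Dichotomy).** Let $k\in[1/2,\infty)$, and take $\eta$ sufficiently small.

(a) If $k\alpha\le1$, then for any pilots,
$$\sup_{\mathcal P_k(\xi_n)}\big(\mathbb E(\hat\Psi_k-\Psi_k)^2\big)^{1/2}\le C(n^{-1/2}+\xi_n^2).$$

(b) If $k\alpha>1$, then for any pilots,
$$\sup_{\mathcal P_k^-(\xi_n)}\big(\mathbb E(\hat\Psi_k-\Psi_k)^2\big)^{1/2}\le C\big(n^{-1/2}+\xi_n^2+\min\{\xi_n,\epsilon_n\}\big).$$

(c) If $k\alpha>1$ and $c_0$ is sufficiently small, then for the pilots in Thm. 1,
$$\inf_{\hat\Psi}\sup_{\mathcal P_k^-(\xi_n)}\big(\mathbb E(\hat\Psi-\Psi_k)^2\big)^{1/2}\ge c\big(n^{-1/2}+\min\{\xi_n,\epsilon_n\}\big).$$

Parts (b) and (c) match whenever $\xi_n=O(n^{-1/4})$.

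Suppose now that $s(2-\alpha)<d$. For $k\le1/\alpha$, pilot accuracy $n^{-1/4}$ gives $\sqrt n$-consistency. For $k>1/\alpha$, no pilot accuracy with $\sqrt n\,\xi_n\to\infty$ guarantees it.

## 6 A Worked Example

Let the treated outcome be uniform on $[0,M]$ and let $e=1/2$. Then $\alpha=1$ and $e_2^*=3/4$. Take $s=2$, $d=3$ and $\xi_n=n^{-1/4}$. Prop. 1 gives the values below, and Thms. 1, 3 and 4 give the errors over the corresponding classes.

| Bound | $\theta/M$ | Worst-case error |
|---|---|---|
| Hellinger | $\approx0.886$ | $O(n^{-1/2})$ |
| TV | $7/8$ | $\gtrsim(n\log n)^{-2/5}$ |
| KL | $\approx0.815$ | $O(n^{-1/2})$ |
| $\chi^2$ | $7/9$ | $\asymp(n\log n)^{-2/5}$ |
| Sharp | $3/4$ | $\asymp(n\log n)^{-2/5}$ |

Moving from KL to $\chi^2$ tightens the bound and loses the parametric rate. The distinction is asymptotic: the KL minimizer here is $u^*\approx1.005M$, so the constant in Thm. 4(a) can be large.

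## 7 Conclusion

Power-divergence causal bounds can be tightened up to order $k=1/\alpha$ while keeping second-order dependence on nuisance error. Beyond that order, their accuracy is limited by the unknown outcome ceiling. The sharp bound has minimax rate $n^{-1/2}+(n\log n)^{-s/(\alpha s+d)}$.

Some cases remain open. For TV and the ensemble we prove only lower bounds. For finite $k>1/\alpha$, our matching upper bound covers only subcritical laws. Our estimators also require $s$, $\alpha$ and $c_0$ to be known.

---

# Supplement of Minimax Limits of Information-Theoretic Causal Bounds

## A Proofs

### Proof of Prop. 1

**(a)** By consistency, $Q_x=eP_x+(1-e)R_x$, where $R_x$ is the law of the potential outcome $Y(1)$ among untreated units. Hence $w=dQ_x/dP_x\ge e$.

Conversely, every $R_x\ll P_x$ arises in an SCM with the given observed law. Let $U$ consist of $X$, $A$ and both potential outcomes, with $Y(1)$ drawn from $R_x$ when $A=0$. So (1) with $k=\infty$ describes exactly the compatible laws. Taking $R_x=P_x(\cdot\mid Y>t)$ and $t\uparrow M$ gives the formula for $\theta_\infty$, also when $M=\infty$.

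For general $f$, the function $\varphi(t)=(f(t)-f(0))/t$ is nondecreasing. The divergence constraint can be written as
$$\mathbb E_x\varphi(1/w)\le\varphi(1/e).$$
It holds when $w\ge e$, so $\theta_f\ge\theta_\infty$. Monotonicity in $k$ follows from (1) and the monotonicity of power means.

For JS, $f'(t)=\frac12\log\frac{2t}{1+t}$ is concave, and hence so is $\varphi(t)=\int_0^1f'(ty)\,dy$. By Jensen's inequality, the $\chi^2$ constraint $\mathbb E_x[1/w]\le1/e$ implies the JS constraint. Thus $\theta_{\rm JS}\ge\theta_2$, which gives the formula for $\theta_{\rm ens}$.

**(b)** For $u>M$, put $W=u-Y$ and $\lambda(u)=\|W\|_r$. The exponents $1-k$ and $r$ are conjugate. The reverse Hölder inequality, or the AM–GM inequality when $k=1$, gives for every feasible $w$
$$\mathbb E_x[wY]=u-\mathbb E_x[wW]\le u-\|w\|_{1-k}\lambda(u)\le u-e\lambda(u).$$

For the converse, let $w_u=e(W/\lambda(u))^{-1/k}$. It satisfies $\|w_u\|_{1-k}=e$ and $\mathbb E_x[w_uW]=e\lambda(u)$. Its total mass
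$$\sigma(u)=e\,\lambda(u)^{1/k}\,\mathbb E_xW^{-1/k}\tag{5}$$
is continuous and tends to $e<1$ as $u\to\infty$. If $\sigma(u)=1$ for some $u>M$, then $w_u$ is feasible and attains the upper bound.

Otherwise $\sigma<1$ throughout. Add the missing mass to $w_u$ on $\{Z\le t\}$. This preserves (1) and gives a feasible $w$ with
$$\mathbb E_x[wY]\ge u-e\lambda(u)-(u-M+t).$$
Now let $u\downarrow M$ and $t\downarrow0$.

The TV constraint says that $P_x$ and $Q_x$ share a submeasure of mass $e$. This submeasure contributes at most $\int_{1-e}^1F_x^{-1}$ to the mean, and the rest contributes at most $(1-e)M$. To approach equality, keep the top mass $e$ of $P_x$, add $(1-e)P_x(\cdot\mid Z\le t)$, and mix in a vanishing fraction of $P_x$.

**(c)** The derivative of $u-e\lambda(u)$ is $1-\sigma(u)$. By Cauchy–Schwarz,
$$(\log\sigma)'=\frac1k\Big(\frac{\mathbb E_xW^{r-1}}{\mathbb E_xW^r}-\frac{\mathbb E_xW^{r-2}}{\mathbb E_xW^{r-1}}\Big)\le0.$$
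Since $\sigma(M+)=e/e_k^*$, the infimum is at $u=M$ when $e\le e_k^*$. The last inequality is strict unless $P_x$ is a point mass, which (3) excludes. Together with (2), this gives the uniqueness claimed after Def. 2. ∎

### Proof of Thm. 1

**The laws.** Let $L=\lceil\log n\rceil$, $\Lambda=L^{2/\alpha}$ and $\delta=c_1\min\{\xi_n,h^s\}$, where $c_1>0$ is a small constant. Fix a smooth $\psi$ with values in $[0,1]$, compact support in $(0,1)^d$ and positive integral. On cube $j$, with lower corner $x_j$, put $b=b(x)=\delta\psi((x-x_j)/h)$. Give each cube a parameter $z_j\in\{0\}\cup[L^{-2},1]$.

Draw $X$ uniformly, $A\sim\mathrm{Bernoulli}(e_0)$ and $Z^0$, independently. Untreated units have $Y=0$. A treated unit is *flagged* if $Z^0\le\Lambda b(X)$. A flagged unit in cube $j$ is *lifted* with probability $z_j$. For treated units set
$$Y=\begin{cases}1/2+b-Z^0/\Lambda&\text{if lifted},\\ 1/2-Z^0&\text{otherwise}.\end{cases}$$

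**Membership in the class.** The ceiling is $M=1/2+b\,\mathbf 1\{z_j>0\}$. The bumps have disjoint supports and height at most $c_1h^s$, so Assumption 2.2 holds for small $c_1$.

If $z_j=0$, then $Z=Z^0$. If $z_j>0$, then $Z=Z^0/\Lambda$ for lifted units and $Z=Z^0+b$ for the others. In that case:

- For $t\le b$, we have $P_x(Z\le t)=z_jL^2(2t)^\alpha\ge(2t)^\alpha$.
- For $b<t\le2b$, we have $P_x(Z\le t)\ge(2b)^\alpha\ge t^\alpha$.
- For $2b<t\le1$, we have $P_x(Z\le t)\ge\Pr(Z^0\le t/2)=t^\alpha$.

So Assumption 2.3 holds. Since $L^2\delta^{\alpha-\beta}\to0$, we also have
$$P_x(Z\le t)\le(2t)^\alpha+L^2(2\min\{t,\delta\})^\alpha\le2^{\alpha+1}t^\beta,$$
which gives (3) when $c_0\le 2^{-\alpha-1}$.

**Response of the bound.** We claim that, uniformly in $x$ and in the parameters,
$$\theta(x)=\theta^0+\omega\,b(x)\mathbf 1\{z_j>0\}+o(\delta),\tag{6}$$
where $\theta^0$ is the unperturbed value and $\omega>0$ is a constant. Only the case $z_j>0$ needs proof.

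Lifting moves the outcome by at most $2\Lambda\delta$, with probability at most $(2\Lambda\delta)^\alpha$. It therefore changes the quantile function by $o(\delta)$ in $L^1$. By Prop. 1, (6) holds for $\theta_\infty$ and $\theta_{\rm TV}$ with $\omega=1-e_0$.

For finite $k$ with $k\alpha>1$, define
$$\rho=\mathbb E\big[(Z^0/\Lambda)^{-1/k};\,Z^0\le\Lambda\delta\big]=C\Lambda^\alpha\delta^{\alpha-1/k}.$$
Then $\Lambda\rho\to0$, because $\delta$ is polynomially small and $\Lambda$ is polylogarithmic. For flagged units, $Z^0/\Lambda\le Z^0+b\le2\Lambda\delta$. Since $\phi'(t)=t^{-1/k}$ is decreasing,
$$|\mathbb E_xZ^{-1/k}-\mathbb E(Z^0+b)^{-1/k}|\le\rho,\qquad |\mathbb E_x\phi(Z)-\mathbb E\phi(Z^0+b)|\le2\Lambda\delta\rho.$$
Put $\mu=\mathbb E(Z^0)^{-1/k}<\infty$ and $\lambda_0=\|Z^0\|_r$. Dominated convergence gives
$$\mathbb E_xZ^{-1/k}=\mu+o(1),\qquad \mathbb E_x\phi(Z)=\phi(\lambda_0)+b\mu+o(\delta).$$
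Inverting $\phi$ and using $\lambda_0^{1/k}\mu=1/\bar e_k$, we get
$$\|Z\|_r=\lambda_0+b/\bar e_k+o(\delta).$$

It follows that $e_k^*(x)\to\bar e_k>e_0$ uniformly. Prop. 1(c) then gives (6) with $\omega=1-e_0/\bar e_k$. Moreover, $u^*=M$ and $\lambda^*=\|Z\|_r$ lie within $C\delta\le\xi_n$ of the constant pilots when $c_1$ is small. So these laws belong to $\mathcal P_k^-(\xi_n)$.

Finally, the minimum of two functions of the form (6) has the same form. Its slope is that of the function with the smaller base value, or the smaller slope in case of a tie. This covers $\theta_{\rm ens}$.

**Two priors.** Let $t_0,\dots,t_L$ be the extremal points of the degree-$L$ Chebyshev polynomial $\mathsf T$, rescaled to $[L^{-2},1]$. Lagrange interpolation gives weights with $p(0)=\sum_ia_ip(t_i)$ for every polynomial $p$ of degree at most $L$. They sum to one and alternate in sign, so
$$\sum_i|a_i|=|\mathsf T(0)|\le\Big(\frac{L+1}{L-1}\Big)^L\le9.$$
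Put $S=\sum_ia_i^+=1+\sum_ia_i^-\le5$. Let $\nu_1$ give mass $a_i^+/S$ to $t_i$. Let $\nu_0$ give mass $a_i^-/S$ to $t_i$ and mass $1/S$ to $0$. These probability measures have the same first $L$ moments, while
$$\nu_1(\{0\})=0,\qquad \nu_0(\{0\})\ge1/5.$$
Under prior $i$, draw the $z_j$ independently from $\nu_i$. Let $\mathcal H_n$ be the set of laws so obtained.

**Indistinguishability.** Condition on all the triples $(X,A,Z^0)$ in the sample, whose law does not depend on the parameters. Suppose that cube $j$ has $n_j$ flagged units. A given pattern of $l$ lifts among them has probability
$$\int z^l(1-z)^{n_j-l}\,d\nu_i(z),$$
independently across cubes. If every $n_j\le L$, the two priors therefore induce the same conditional law of the data.

An observation is flagged in a given cube with probability at most $p=h^dL^2(2\delta)^\alpha$. Since $nh^{d+\alpha s}\le1/\log n$, we have $np\le2(2c_1)^\alpha L$. For small $c_1$, the total variation distance between the two mixtures is thus at most
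$$\Pr(\max_jn_j>L)\le h^{-d}(3np/L)^L\le n\exp(-2L)\le1/n.\tag{7}$$

**Separation.** Under prior 1, every $z_j$ is positive. Under prior 0, at least a tenth of them vanish, with probability tending to one. Integrating (6), we find a number $t^*$ and $c>0$ such that $\Psi\ge t^*+c\delta$ under prior 1, while $\Psi\le t^*-c\delta$ with probability $1-o(1)$ under prior 0.

By (7), every estimator satisfies $\Pr_1(\hat\Psi\le t^*)+\Pr_0(\hat\Psi>t^*)\ge1-1/n$. Under one of the priors it therefore errs by at least $c\delta$ with probability at least $1/2-o(1)$. The same argument applies to $\int M$, since $M$ satisfies (6) with $\omega=1$. ∎

### Proof of Cor. T1.1

Repeat the construction with $h=1/\lceil n^{a/s}\rceil$, $\delta=c_1h^s$ and $\Lambda=2$. Take $L$ constant, and replace $[L^{-2},1]$ by $[1/4,1/2]$.

For $z_j>0$, the outcome density takes the values $2$, $2(1-z_j)$ and $4z_j$ on consecutive intervals. All three lie in $[1,2]$, which also gives both margin conditions. The proof of (6) is unchanged, and $\nu_0(\{0\})$ is a positive constant.

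The distance between the mixtures is at most $h^{-d}(Cnh^{s+d})^L$. Since $a>s/(s+d)$, the quantity $nh^{s+d}$ decays polynomially. The distance therefore tends to zero for a large enough constant $L$. The separation argument applies with a smaller constant. ∎

### Proof of Thm. 2

The retained observations are i.i.d. within each cube and independent across cubes. Fix a cube and rescale it to $[0,1]^d$. The density of a retained covariate is then at least $c_0^3$. Let $v(\pi)=\Pr(Y'>\pi(X))$ be the probability that a fresh observation from this cube violates $\pi$, and put $v_j=v(\pi_j)$.

**Step 1: Violation controls error.** We show that for every $j\ge0$,
$$\|\pi_j-M\|_\infty\le C(h^s+v_j^{1/\alpha}).\tag{8}$$
Assumption 2.2 gives $T\in\Pi$ with $M\le T\le M+2Hh^s$ on the cube. This $T$ is feasible, and $1\le1+T\le3$. Put $q=T-\pi_j$. Optimality of $\pi_j$ gives $\int(1+\pi_j)q\ge0$, that is,
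$$\int(1+T)q\ge\int q^2.$$
Hence $\int q^2\le9$ and $\int q^-\le3\int q^+$. All norms on $\Pi$ are equivalent, so $\|q\|_\infty\le C$ and
$$\int q^+\ge\tfrac14\int|q|\ge2c_2\|q\|_\infty$$
for a constant $c_2>0$. It follows that $q\ge c_2\|q\|_\infty$ on a set of volume at least $c_2$.

If $c_2\|q\|_\infty\le2(2H+1)h^s$, then (8) holds. Otherwise, an observation with $X$ in that set and $Z\le c_2\|q\|_\infty/2$ violates $\pi_j$. The margin condition and $\|q\|_\infty\le C$ give $v_j\ge c\|q\|_\infty^\alpha$, and (8) holds again.

**Step 2: Exact dependence on the sample size.** Let $\mathcal B_i$ be the event that all $i$ constraints defining $\pi_i$ hold with equality. For bounded measurable $\Gamma$ and $j\ge D$, we claim that
$$\mathbb E\,\Gamma(\pi_j)=\sum_{i=0}^D\binom ji\,\mathbb E\big[\mathbf 1_{\mathcal B_i}\Gamma(\pi_i)(1-v_i)^{j-i}\big].\tag{9}$$

For $I\subset\{1,\dots,j\}$, let $\pi_I$ solve the program with only the constraints in $I$. It is unique by strict convexity. Dropping inactive constraints does not change a minimizer. So $I$ is the active set of $\pi_j$ exactly when $\pi_I$ meets the constraints in $I$ with equality and all the others strictly.

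The active set has at most $D$ elements almost surely. Indeed, the KKT conditions express the gradient at $\pi_j$ as a nonnegative combination of active constraint normals. By Carathéodory's theorem for cones, a subset $I'$ of at most $D$ of them suffices, so $\pi_{I'}=\pi_j$. Because of the added noise, almost surely there is no set $I'$ for which a constraint outside $I'$ is active at $\pi_{I'}$. Summing over the possible active sets proves (9).

Take $\Gamma=1$ and $j=\lceil D/t\rceil$ in (9), for $t\le1/2$. The identity holds for any sample size, so $j$ may exceed $m$. Since $\binom ji\ge t^{-i}$ and $(1-t)^j\ge4^{-D-1}$, we get
$$\Pr(\mathcal B_i,\ v_i\le t)\le4^{D+1}t^i\qquad(i\le D).$$
This is trivial for $t>1/2$. Splitting the range of $v_i$ at the points $2^l/N$, $l\ge0$, now gives
$$\mathbb E\big[\mathbf 1_{\mathcal B_i}v_i^a(1+Nv_i)^{-\kappa}\big]\le CN^{-i-a}\tag{10}$$
for all $N\ge1$, where $a\ge0$ and $\kappa>D+a$ are fixed.

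**Step 3: The extrapolation kernel.** Put
$$G(z)=z^g\Phi(z^g)^K=\sum_la_lz^{lg},\qquad N=gL^2\asymp nh^d\log n\asymp h^{-\alpha s}.$$
Note that $\sum_la_l=G(1)=1$, and that $g\ge2D$ for large $n$. We claim that for $i\le D$ and $v\in[0,1]$,
$$|G^{(i)}(1-v)|\le CN^i(1+Nv)^{-(K-D)}.\tag{11}$$

On $[0,1]$ we have $0\le\Phi(t)\le\min\{1,1/(L^2(1-t))\}$. Markov's inequality states that a polynomial $p$ of degree at most $L$ satisfies $\|p'\|_\infty\le2L^2\|p\|_\infty$ on $[0,1]$. Hence $|\Phi^{(i)}|\le(2L^2)^i$. By the chain rule, the $i$th derivative of $\Phi(z^g)$ is at most $CN^i$ in absolute value.

In each term of the Leibniz expansion of $G^{(i)}$, at least $K-D$ factors $\Phi(z^g)$ are undifferentiated. Therefore
$$|G^{(i)}(z)|\le CN^iz^{g-D}\Phi(z^g)^{K-D}.$$
At $z=1-v$ we have $z^{g-D}\le\exp(-gv/2)$ and $1-z^g\ge gv/(1+gv)$. The second inequality gives
$$\Phi(z^g)\le\min\Big\{1,\frac{1+gv}{Nv}\Big\}\le\frac{2(1+gv)}{1+Nv}.$$
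Since $\exp(-gv/2)(1+gv)^{K-D}$ is bounded, (11) follows.

**Step 4: Bias.** Apply (9) to $\Gamma(\pi)=\pi(x)-M(x)$, which is bounded on the envelopes by (8). Summing with the weights $a_l$ gives
$$\mathbb E\tilde M(x)-M(x)=\sum_{i=0}^D\frac1{i!}\,\mathbb E\big[\mathbf 1_{\mathcal B_i}(\pi_i(x)-M(x))\,G^{(i)}(1-v_i)\big].$$
We have $K-D>D+1/\alpha$. By (8), (10) and (11), the right side is therefore at most $C(h^s+N^{-1/\alpha})\le C\epsilon_n$ in absolute value.

**Step 5: Variance.** For $j\ge2D$ and $i\le D$, we have $\binom ji(1-v)^{j-i}\le j^i\exp(-jv/2)$. Use (8), (9) and (10), the last with $j$ in place of $N$. For $j\ge g=N/L^2$ this gives
$$\mathbb E\|\pi_j-M\|_\infty^2\le C(h^{2s}+j^{-2/\alpha})\le CL^{4/\alpha}\epsilon_n^2.$$

Next, $\Phi(t)=\mathsf U_{L-1}(\sqrt t)^2/L^2$, where $\mathsf U_l$ is the Chebyshev polynomial of the second kind. The recurrence $\mathsf U_{l+1}(y)=2y\mathsf U_l(y)-\mathsf U_{l-1}(y)$ bounds the sum of the absolute coefficients of $\mathsf U_l$ by $3^l$. Hence $\sum_l|a_l|\le9^{KL}$. By Minkowski's inequality and the choice of $L$,
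$$\big(\mathbb E\|\tilde M-M\|_\infty^2\big)^{1/2}\le C9^{KL}L^{2/\alpha}\epsilon_n\le Cn^\eta\epsilon_n$$
on each cube. This completes (a).

The integral in (b) has mean $O(\epsilon_n)$ and is a sum of $h^{-d}$ independent terms. Its variance is at most $Ch^dn^{2\eta}\epsilon_n^2$. This is $o(\epsilon_n^2)$ by the choice of $\eta$, which proves (b).

**Step 6: Uniform error.** By (9),
$$\Pr(v_m>t)\le(D+1)m^D\exp(-mt/2).$$
For $t=C\log n/m$ with $C$ large, this is at most $n^{-3}$. There are at most $n$ cubes. With probability at least $1-n^{-2}$, (8) therefore gives
$$\|\pi_m-M\|_\infty\le C\epsilon_n(\log n)^{2/\alpha}\le\Delta$$
on all of them. This proves (c). ∎

### Proof of Thm. 3

**Upper bounds.** Because of clipping, events of probability $O(n^{-2})$ are negligible. Given $\tilde M$, the unclipped estimator has mean
$$\Psi_\infty+\int(1-e)(\tilde M-M)\,dP_X$$
and variance at most $Cn^{-1}\big(1+\int(\tilde M-M)^2dx\big)$. By Thm. 2(a,b) and $2\eta<1$, its mean squared error is $O(n^{-1}+\epsilon_n^2)$.

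By Chebyshev's inequality, $\hat C=\hat\Psi_\infty+C\tau^{-1/2}(n^{-1/2}+\epsilon_n)$ is honest. Its expected excess has the stated order.

**Lower bound for estimation.** Thm. 1 with $e_0=1/2$ and $\xi_n=\epsilon_n$ gives the term $\epsilon_n$.

For the term $n^{-1/2}$, use the unperturbed outcome law and compare the constant propensities $e_0$ and $e_0+c_3n^{-1/2}$. The two values of $\Psi_\infty$ differ by $c_3n^{-1/2}\mathbb EZ^0$. The KL divergence between the two samples is $O(c_3^2)$, so their total variation distance is as small as we wish. The testing argument at the end of the proof of Thm. 1 applies.

**Lower bound for honest statistics.** Taking $R_x=P_x(\cdot\mid Z\le t)$ gives an SCM with the same observed law and causal mean at least $\Psi_\infty-t$. Letting $t\downarrow0$ shows that an honest $\hat C$ satisfies $P(\hat C\ge\Psi_\infty)\ge1-\tau$ throughout $\mathcal P$.

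Under prior 1 of Thm. 1, it follows that $\hat C\ge t^*+c\delta$ with probability at least $1-\tau$. By (7), under prior 0 we then have $\hat C-\Psi_\infty\ge2c\delta$ with probability at least $1-\tau-o(1)$. This gives the term $\epsilon_n$. The same argument for the two constant propensities, at total variation distance at most $(1-\tau)/2$, gives the term $n^{-1/2}$. ∎

### Proof of Thm. 4

**(a)** We first show that $u^*$ stays uniformly away from the ceiling. For $t>0$, put $W=1/(Z+t)$. By the margin condition,
$$\mathbb E_xW^{1/k}\ge\frac{c_0}k\int_0^1(y+t)^{-1-1/k}y^\alpha\,dy.$$
Since $\alpha\le1/k$, this tends to infinity as $t\downarrow0$.

Choose $a$ with $\max\{0,-r\}<a<1/k$. For any $y\ge1$, Hölder's inequality and (3) give
$$\mathbb E_xW^a\le y^a+\|W\|_{1/k}^a\,(y^{-\beta}/c_0)^{1-ak}.$$
Taking $y$ large and then $t$ small shows that $\|W\|_a/\|W\|_{1/k}\to0$, uniformly over $x$ and the class. By (5),
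$$\Big(\frac{\sigma(M+t)}e\Big)^k=\frac{\|W\|_{1/k}}{\|W\|_{-r}}\ge\frac{\|W\|_{1/k}}{\|W\|_a}\longrightarrow\infty.$$
In the other direction, $\sigma(M+t)\le(1-c_0)(1+1/t)^{1/k}<1$ for large $t$.

Thus the solution of $\sigma(u^*)=1$ satisfies $c\le u^*-M\le C$, and also $c\le\lambda^*\le C$. On a fixed neighborhood of $(u^*,\lambda^*)$, the loss and its first two derivatives are uniformly bounded. The gradient of $\mathcal R_x$ vanishes at this interior minimizer, so
$$\mathcal R_x(\hat u,\hat\lambda)=\theta_k(x)+O(\xi_n^2).$$
The estimator therefore has bias $O(\xi_n^2)$ and variance $O(1/n)$ before clipping.

**(b)** Here $u^*=M$ and $\lambda^*=\|Z\|_r$. Choose $0<\gamma\le\min\{1,1/k\}$ with $1/k+\gamma<\beta$. By (3),
$$\mathbb E_xZ^{-1/k-\gamma}\le C.\tag{12}$$
We record three consequences.

First, $1\ge\lambda^*\ge\|Z\|_{-1/k}\ge c$, so $\hat\lambda$ is bounded away from zero and infinity. By (2), the map $\lambda\mapsto\mathcal R_x(M,\lambda)$ is smooth and stationary at $\lambda^*$. Hence
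$$\mathcal R_x(M,\hat\lambda)=\theta_k(x)+O(\xi_n^2).\tag{13}$$

Second, the derivative
$$\partial_u\mathcal R_x(u,\hat\lambda)=1-e\hat\lambda^{1/k}\,\mathbb E_x(u-Y)^{-1/k}$$
is uniformly bounded and uniformly $\gamma$-Hölder on $u\ge M$. This follows from (12) and the inequality $1-(1+y)^{-1/k}\le2y^\gamma$ for $y\ge0$.

Third, $\mathbb E[\ell(V;u,\hat\lambda)^2\mid X=x]\le C$ for $u\in[M,M+1]$. For $r>0$ the loss is bounded. For $r=0$, (12) bounds $\mathbb E_x\log^2Z$. For $r<0$, it bounds $\mathbb E_xZ^{2r}$, since $-2r\le1/k$ when $k\ge1/2$.

*The case $\xi_n\le\epsilon_n$.* We have $\hat u+\xi_n\in[M,M+2\xi_n]$. The three facts give bias $O(\xi_n)$ and variance $O(1/n)$, as required.

*The case $\xi_n>\epsilon_n$.* Condition on a first fold for which the event in Thm. 2(c) holds. Put $\omega(x)=\partial_u\mathcal R_x(\bar M,\hat\lambda)$, which is bounded and independent of the second fold. By Hölder continuity,
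$$\mathcal R_x(\bar M,\hat\lambda)+\omega(x)(M-\bar M)=\mathcal R_x(M,\hat\lambda)+O(\Delta^{1+\gamma}).$$
Together with (13), this shows that the mean of (4) given the first two folds is
$$\Psi_k+O(\xi_n^2+\Delta^{1+\gamma})+\int\omega\,(\tilde M-M)\,dP_X.$$
Here $\Delta^{1+\gamma}=o(\epsilon_n)$, and the integral has mean square $O(\epsilon_n^2)$ by Thm. 2(b).

It remains to bound the sampling variance of the correction term in (4). Since $\bar M-Y\ge Z+\Delta$, (12) gives
$$\mathbb E[(\partial_u\ell)^2\mid X=x]\le C\big(1+\mathbb E_x(Z+\Delta)^{-2/k}\big)\le C\Delta^{\gamma-1/k}.$$
By Thm. 2(a), $\mathbb E(\tilde M(x)-\bar M(x))^2\le Cn^{2\eta}\Delta^2$. The second moment of one correction term is therefore at most
$$Cn^{2\eta}\Delta^{2+\gamma-1/k}\le Cn^{2\eta}\Delta^\gamma.$$
This is bounded when $2\eta<\gamma s/(\alpha s+d)$. Averaging over the third fold thus adds $O(1/n)$ to the mean squared error.

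**(c)** Fix $e_0\in(0,\bar e_k)$, and let $c_0<\min\{e_0,1-e_0,2^{-\alpha-1}\}$. Thm. 1 gives the term $\min\{\xi_n,\epsilon_n\}$.

For the term $n^{-1/2}$, use the two constant propensities from the proof of Thm. 3. Both laws are subcritical and have dual functions exactly equal to the pilots. By Prop. 1(c), their values of $\Psi_k$ differ by $c_3n^{-1/2}\|Z^0\|_r$, so the same testing argument applies. ∎
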